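# THE CONTINUOUS OPERATORS WHICH ADMIT AN INTEGER DEGREE FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine the continuous single-valued maps $S$ from a separable reflexive Banach space into its dual whose compact perturbations have an integer-valued degree for variational inequalities on every closed convex set. Among bounded maps these are exactly the maps of class $(S_+)$. If the degree is required only under a uniform boundary condition, they are exactly the quasimonotone maps. We also find the exact conditions for unbounded $S$. These change when a maximal monotone summand satisfying Rockafellar's condition is allowed, and $(S_+)$ is then neither necessary nor sufficient. The obstruction is arithmetic: a certain solution set would have to count as $1+3+9+\dots=-1/2$. An example shows that a rational-valued degree can exist when no integer-valued one does.

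*Mathematics Subject Classification.* Primary: 47H11; Secondary: 47H05, 47J20.

*Key words and phrases.* Degree theory; variational inequality; maximal monotone operator; condition $(S_+)$; quasimonotone map.

## 1. Introduction

In all that follows, $X$ is a real separable reflexive Banach space, and $\langle x,x^*\rangle$ is the value of $x^*\in X^*$ at $x\in X$. For a nonempty closed convex set $K\subseteq X$, a maximal monotone map $T\colon X\multimap X^*$ and a single-valued map $F$, consider the variational inequality

$$x\in K,\quad u\in T(x),\quad \langle \xi-x,u+F(x)\rangle\ge0\quad\text{for all }\xi\in K.\tag{1.1}$$

Equivalently, $0\in(A+F)(x)$, where $A:=T+N_K$ and $N_K$ is the normal cone map. We call $(T,K)$ an *admissible pair* if

$$\operatorname{int}K\cap D(T)\ne\emptyset\quad\text{or}\quad K\cap\operatorname{int}D(T)\neq\emptyset .\tag{1.2}$$

Then $A$ is maximal monotone by Rockafellar's theorem [13]. All pairs $(0,K)$ and $(T,X)$ are admissible.

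A map $S$ is *of class $(S_+)$* on $M$ if $M\ni x_n\rightharpoonup x$ and $\limsup\langle x_n-x,S(x_n)\rangle\le0$ imply $x_n\to x$. It is *quasimonotone* if this upper limit is nonnegative whenever $x_n\rightharpoonup x$. This holds for all maps which are pseudomonotone in the sense of Brézis. We call $S$ *bounded* if it is bounded on bounded sets.

The degree for equations with $(S_+)$ maps is due to Skrypnik [14] and Browder [7]. Benedetti and Obukhovskiĭ [2] treated (1.1) for $T=0$. Kim and Väth [11] obtained a degree for every admissible pair and bounded, possibly multivalued, $(S_+)$ maps. They expected an extension to pseudomonotone maps along the lines of [1], but pointed out that the boundary hypothesis used there is hard to verify. For equations, one can reach quasimonotone maps by adding small multiples of the duality map [3], and quasiboundedness can take the place of boundedness [10]. Uniqueness of Browder's degree is proved in [4].

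These results give sufficient conditions for a degree to exist. The classical negative result, based on Kakutani's fixed point free map of the Hilbert ball [9], excludes a degree for the class of *all* continuous maps. It does not say whether a given map can be added to the theory.

We answer that question for every continuous single-valued $S\colon X\to X^*$. In particular, for each bounded such $S$ which is not of class $(S_+)$, we construct a set $K$ on which the compact perturbations of $S$ have no integer degree. Thus the class of bounded continuous single-valued maps in [11] cannot be enlarged by a single map, if compact perturbations and all sets $K$ are to be allowed. With the boundary hypothesis of [1], it can be enlarged to the quasimonotone maps and no further. We know of no earlier converse of this kind.

The final counting argument is modelled on the divisibility proof that summation of finitely supported sequences has no additive extension $\mathbb Z^{\mathbb N}\to\mathbb Z$, a fact going back to Specker [15]. Our main task is to produce the required configuration of solutions from an arbitrary sequence violating the condition on $S$. Generalized degrees whose values are not integers, as in [12], are not excluded by our results.

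## 2. Main results

Fix a continuous map $S\colon X\to X^*$. For an admissible pair and a bounded open set $U\subseteq X$, write $U_K:=U\cap K$, let $\overline U_K$ be its closure, and put $\partial_KU_K:=\overline U_K\setminus U_K$.

A *perturbation* of $S$ is a map $F=S+C$, where $C\colon\overline U_K\to X^*$ is continuous with relatively compact range. A *homotopy of perturbations* is defined in the same way with $C\colon[0,1]\times\overline U_K\to X^*$. We say that $F$ is

- *nondegenerate* on $M\subseteq\overline U_K$ if $0\notin(A+F)(M)$;
- *uniformly nondegenerate* on $M$ if $0\notin\overline{(A+F)(M)}$.

For a homotopy, the union of the images over all $t$ is used. The second notion is the analogue for (1.1) of the boundary hypothesis in [1].

**DEFINITION 2.1.** A *degree* for $S$ and $(T,K)$ assigns an integer $d(F,U)$ to every bounded open $U$ and every perturbation $F$ which is nondegenerate on $\partial_KU_K$, subject to the following rules.

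(D1) (Homotopy invariance). If a homotopy of perturbations $H$ is nondegenerate on $\partial_KU_K$, then $d(H(t,\cdot),U)$ is constant in $t$.

(D2) (Additivity). If $U_1,U_2\subseteq U$ are open and disjoint and $F$ is nondegenerate on $\overline U_K\setminus(U_1\cup U_2)$, then $d(F,U)=d(F,U_1)+d(F,U_2)$.

(D3) (Normalization). If $x_0\in U_K\cap D(T)$ and $\langle x-x_0,y\rangle\ge0$ for all $x\in\partial_KU_K$ and $y\in(T+F)(x)$, then $d(F,U)=1$.

A *uniform degree* is defined by reading "uniformly nondegenerate" everywhere.

**REMARK 2.2.** Rule (D2) contains $d(F,\emptyset)=0$, excision and the existence property (for a uniform degree, existence of approximate solutions). The normalization in [11] is the following special case of (D3), and the two coincide if $T=0$:

(D3′) If $x_0\in U_K$, $0\in T(x_0)$ and $\langle x-x_0,F(x)\rangle\ge0$ on $\partial_KU_K$, then $d(F,U)=1$.

**THEOREM 2.3.** *For a bounded continuous map $S\colon X\to X^*$ the following are equivalent:*

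(a) *$S$ has a degree for every admissible pair.*

(b) *$S$ has a degree for every pair $(0,K)$ with bounded $K$.*

(c) *$S$ is of class $(S_+)$.*

*The same is true with "uniform degree" in* (a) *and* (b) *and "quasimonotone" in* (c).

To treat unbounded maps, call a sequence in $X$ *singular* if it is bounded and has no norm convergent subsequence. Put

$$\beta_1(x,x'):=\langle x-x',S(x)\rangle,\qquad\beta_2(x,x'):=\langle x-x',S(x)-S(x')\rangle,$$

and associate with a sequence $(x_n)$ the numbers

$$b_i:=\lim_{N\to\infty}\ \sup\{\beta_i(x_n,x_m):n,m\ge N,\ n\ne m\}\in[-\infty,\infty].$$

We say that $S$ satisfies $(P_i)$ if $b_i>0$ for every singular sequence, and $(Q_i)$ if $b_i\ge0$ for every singular sequence. Passing to a subsequence does not increase $b_i$. Since $b_2\le2b_1$, we have $(P_2)\Rightarrow(P_1)$ and $(Q_2)\Rightarrow(Q_1)$.

**THEOREM 2.4.** *For a continuous map $S\colon X\to X^*$, each entry of the following table is necessary and sufficient for the existence of the indicated degree.*

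| | for every pair $(0,K)$ | for every admissible pair |
|---|---|---|
| degree | $(P_1)$ | $(P_2)$ |
| uniform degree | $(Q_1)$ | $(Q_2)$ |

*If a condition in the first column fails, the corresponding degree fails to exist for some pair $(0,K)$ with bounded $K$. If one in the second column fails, it fails to exist for some pair $(T,X)$.*

Necessity is proved in Section 3 and sufficiency in Section 4. The next lemma links the two theorems.

**LEMMA 2.5.** *Let $(x_n)$ be singular, $x_n\rightharpoonup x$, and $q:=\limsup\langle x_n-x,S(x_n)\rangle$. Then $b_1\ge q$. If $(S(x_n))$ is bounded, then along a subsequence $\beta_1(x_n,x_m)\to q$ as $n,m\to\infty$, $n\ne m$. This subsequence has $b_1=q$ and $b_2=2q$.*

PROOF. The first claim follows from $\beta_1(x_n,x_m)\to q_n:=\langle x_n-x,S(x_n)\rangle$ as $m\to\infty$.

For the second, we may assume $q_n\to q$ and $S(x_n)\rightharpoonup y$. The sequences $x_n-x$ and $S(x_n)-y$ are weakly null. An inductive choice of a subsequence therefore gives $|\langle x_m-x,S(x_n)-y\rangle|\le2^{-\max\{n,m\}}$ for $n\ne m$. Then
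$$\beta_1(x_n,x_m)=q_n-\langle x_m-x,y\rangle-\langle x_m-x,S(x_n)-y\rangle\to q.\qquad\square$$

For continuous $S$, condition $(S_+)$ says that $q>0$ for all weakly convergent singular sequences, and quasimonotonicity says that $q\geq 0$ for them. We obtain:

**COROLLARY 2.6.** *Condition $(S_+)$ implies $(P_1)$. Conversely, $(P_1)$ implies $(S_+)$ on every set on which $S$ has bounded range. If $S$ is bounded, then $(P_1)$, $(P_2)$ and $(S_+)$ are equivalent, and so are $(Q_1)$, $(Q_2)$ and quasimonotonicity.*

Thus Theorem 2.3 follows from Theorem 2.4. Moreover, for $T=0$ a continuous $(S_+)$ map has a degree whether or not it is bounded. For general $T$ the situation is different.

**EXAMPLE 2.7.** Let $X=X^*=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, and let
$$S(x):=x+\sum_{n\ge1}\max\{0,1-4^n\|x-a_n\|\}\,v_n .$$
The $n$th summand vanishes outside the ball of radius $4^{-n}$ about $a_n$. In both cases below these balls are uniformly separated, so $S$ is continuous.

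(a) *For $a_n=e_n$ and $v_n=3(e_1+\dots+e_{n-1})$, the map $S$ is of class $(S_+)$ but violates $(Q_2)$.*

Indeed, $\beta_2(e_n,e_m)=-1$ for distinct $n,m\geq1$. If a weakly convergent sequence $(x_k)$ meets infinitely many of the balls, its limit is $0$ and $\langle x_k,S(x_k)\rangle\to1$ along a subsequence. Along any other sequence $S-\mathrm{id}$ has relatively compact range. This gives $(S_+)$.

(b) *For $a_n=e_n-e_0/n$ and $v_n=2ne_0$, the map $S$ satisfies $(P_2)$ but is not even quasimonotone.*

Indeed, $a_n\rightharpoonup0$ and $\langle a_n,S(a_n)\rangle\to-1$. Write $S(x)=x+\mu(x)e_0$ and let $(x_k)$ be singular. If $\mu(x_k)$ has a bounded subsequence, then $b_2>0$ by Lemma 2.5. Otherwise $\mu(x_k)\to\infty$, so $t_k:=\langle x_k,e_0\rangle$ is eventually negative and tends to $0$. For fixed large $k$ we then have $\beta_2(x_k,x_l)\ge(t_l-t_k)(\mu(x_l)-\mu(x_k))\to\infty$ as $l\to\infty$.

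It is essential in our theorems that the degree is an integer.

**PROPOSITION 2.8.** *On $\ell^2$, the bounded Lipschitz map*
$$S(x):=x-2\sum_{n\ge1}\max\{0,1-4\|x-e_n\|\}\,e_n$$
*has, for some pair $(0,K)$, not even a uniform degree. Nevertheless, for every admissible pair there is a rational-valued function satisfying* (D1)–(D3).

In particular, the continuation principle holds for compact perturbations of this $S$. So Theorem 2.3 could not be proved by exhibiting a failure of that principle.

Finally, we record that the weaker normalization (D3′) suffices in all cases except possibly $(Q_2)$.

**PROPOSITION 2.9.** *Theorem 2.3 and the three equivalences in Theorem 2.4 involving $(P_1)$, $(Q_1)$ and $(P_2)$ remain true if* (D3) *is replaced by* (D3′).

## 3. Construction of the counterexamples

Fix $i\in\{1,2\}$, and suppose that $(P_i)$ fails (the *pointwise case*) or that $(Q_i)$ fails (the *uniform case*).

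**LEMMA 3.1.** *There are $\bar x\in X$, bounded sequences $x_n\in X$, $f_n\in X^*$, $\varepsilon_n>0$, and a convergent sequence $c_n\in X^*$, all indexed by $n\ge-2$, such that $\langle x_m-\bar x,f_n\rangle=\delta_{mn}$ and such that $u_n:=-S(x_n)-c_n$ satisfies, for $n\ne m$,*

$$\begin{aligned}\langle x_n-x_m,u_n\rangle&\ge\varepsilon_n&&\text{if }i=1,\\ \langle x_n-x_m,u_n-u_m\rangle&\ge\varepsilon_n+\varepsilon_m&&\text{if }i=2.\end{aligned}\tag{3.1}$$

*In the uniform case $\varepsilon_n$ is independent of $n$. If $i=2$, then $u_0=0$.*

PROOF. Take a singular sequence with $b_i\le0$, or with $b_i<0$ in the uniform case. We may assume $x_n\rightharpoonup\bar x$ and $\inf\|x_n-\bar x\|>0$. By the Bessaga–Pełczyński selection principle [5], a weakly null sequence which is bounded away from $0$ has a basic subsequence. Its coordinate functionals are uniformly bounded, and their Hahn–Banach extensions give the $f_n$. These properties persist for further subsequences.

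In the uniform case, after dropping finitely many terms we have $\beta_i(x_n,x_m)\le-2\varepsilon<0$ for $n\neq m$. Take $\varepsilon_n:=\varepsilon$ and $c_n:=0$.

In the pointwise case, put $\varepsilon_n:=2^{-n}$ and pass to a subsequence with
$$\beta_i(x_n,x_m)\le\varepsilon_{\min\{n,m\}}\le\varepsilon_n+\varepsilon_m\qquad(n\ne m).$$
The functionals $c_n:=\sum_k\varepsilon_kf_k-3\varepsilon_nf_n$ converge, and $\langle x_n-x_m,c_n\rangle=-2\varepsilon_n-\varepsilon_m$ for $n\neq m$. This gives (3.1).

If $i=2$, adding the same functional to all $c_n$ preserves (3.1), so we can arrange $u_0=0$. $\square$

We now replace each $x_n$ with $n\ge0$ by a short segment. Put
$$R:=\operatorname{diam}\{x_n:n\ge-2\},\quad \ell:=f_{-2}-f_{-1},\quad\Lambda:=1+R\|\ell\|,\quad\rho_n:=\frac{\varepsilon_n}{2R\Lambda},$$
$$z_n:=\theta_n(x_{-2}-x_n)-(1-\theta_n)(x_{-1}-x_n)\qquad(n\ge0).$$
If $i=1$, we choose $\theta_n\in(0,1)$ with $\langle z_n,u_n\rangle=0$, which is possible by (3.1). If $i=2$, we take $\theta_n=1/2$. In both cases $\langle z_n,\ell\rangle=1$ and $\|z_n\|\le R$. Hence $\Pi_nx:=x-\langle x,\ell\rangle z_n$ defines a projection with $\Pi_nz_n=0$ and $\|\Pi_n\|\le\Lambda$.

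Choose $h_n\in(0,1/4]$ so small that

$$h_nR\|u_n\|\le\varepsilon_n/4,\qquad h_nR\|u_n-u_j\|\le\varepsilon_n/4\quad(-2\le j<n),\tag{3.2}$$

$$\|S(x)-S(x_n)\|\le\rho_n/2\quad\text{whenever }\|x-x_n\|\le(R+1)h_n.\tag{3.3}$$

Since $\|x_n-x_m\|\ge1/\sup_k\|f_k\|$ for $n\ne m$, we may also require the balls in (3.3) to be uniformly separated. Define
$$p_n:=x_n+h_n(1-\theta_n)(x_{-1}-x_n),\qquad I_n:=\{p_n+sz_n:0\le s\le h_n\}.$$
Each point of $I_n$ is a convex combination of $x_n,x_{-1},x_{-2}$ in which the last two have total weight at most $h_n$. In particular, it lies within distance $h_nR$ of $x_n$. We use the coordinates
$$\tau_n(x):=\langle x-p_n,\ell\rangle,\qquad w_n(x):=\Pi_n(x-p_n),$$
so that $x=p_n+\tau_n(x)z_n+w_n(x)$, and $\Pi_n(x-\xi)=w_n(x)$ for all $\xi\in I_n$.

**LEMMA 3.2.** *There is an admissible pair such that, for all $n\ge0$, we have $I_n\subseteq K\cap D(T)$ and*

$$\langle x-\xi,u-u_n\rangle\ge\rho_n\|w_n(x)\|\quad\text{whenever }\xi\in I_n,\ u\in A(x).\tag{3.4}$$

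*If $i=1$, then $T=0$ and $K$ is bounded. If $i=2$, then $K=X$ and $0\in T(p_0)$.*

PROOF. Let $i=1$. Take $T=0$ and let $K$ be the closed convex hull of $\bigcup_nI_n$. Fix $\xi\in I_n$. If $x\in I_m$ with $m\ne n$, then $x$ is a convex combination of $x_m,x_{-1},x_{-2}$, so $\langle x_n-x,u_n\rangle\ge\varepsilon_n$. By (3.2) and $\|w_n(x)\|\le\Lambda R$,
$$\langle\xi-x,u_n\rangle\ge\varepsilon_n/2\ge\rho_n\|w_n(x)\|.$$
For $x\in I_n$ both outer terms vanish. The inequality between the outer terms defines a closed convex set of points $x$, so it holds on $K$. Adding $\langle x-\xi,u\rangle\ge0$ for $u\in N_K(x)$ gives (3.4).

Let $i=2$, and let $0\le n<m$, $\xi\in I_n$, $\zeta\in I_m$. For $j\in\{-1,-2\}$, (3.1) gives
$$\langle x_j-x_m,u_n-u_m\rangle\ge\langle x_j-x_m,u_n-u_j\rangle\ge-R\|u_n-u_j\|.$$
Writing $\xi$ as a convex combination and using (3.1) and (3.2), we find
$$\langle\xi-x_m,u_n-u_m\rangle\ge\tfrac34(\varepsilon_n+\varepsilon_m)-\tfrac14\varepsilon_n.$$
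Also $|\langle x_m-\zeta,u_n-u_m\rangle|\le\varepsilon_m/4$ by (3.2). Thus

$$\langle\xi-\zeta,u_n-u_m\rangle\ge\tfrac12(\varepsilon_n+\varepsilon_m).\tag{3.5}$$

Consider the set
$$\Gamma:=\{(\xi,u_n+\Pi_n^*v):n\ge0,\ \xi\in I_n,\ v\in X^*,\ \|v\|\le\rho_n\}.$$
Two of its elements with the same index are monotonically related because $\Pi_nz_n=0$. Two with different indices are monotonically related by (3.5), since $\|\xi-\zeta\|\le R$ and $\|\Pi_n^*v\|\le\varepsilon_n/(2R)$.

Let $T$ be any maximal monotone extension of $\Gamma$, and let $K=X$. For $u\in T(x)$ and $\xi\in I_n$ we get $\langle x-\xi,u-u_n\rangle\ge\langle w_n(x),v\rangle$ for all $\|v\|\le\rho_n$, which is (3.4). $\square$

Fix this pair. Put $\omega_n:=h_n/(4(3^n+1))$ and $s_{n,k}:=4k\omega_n$. For $1\le k\le k'\le3^n$, define the *box*
$$W_n[k,k']:=\{x:\ s_{n,k}-\omega_n<\tau_n(x)<s_{n,k'}+\omega_n,\ \|w_n(x)\|<h_n\}.$$
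We call $W_{n,k}:=W_n[k,k]$ a *cell*.

The closure of $W_n[k,k']$ lies in the $n$th ball of (3.3), and $0<\tau_n<h_n$ on it. Boxes with the same $n$ and disjoint index ranges have disjoint closures, and the family of all boxes is locally finite. On the closure of a union of disjoint boxes we may therefore define continuous maps box by box.

Given a continuous function $\gamma$ with values in $[-1,1]$ on such a closure, define, on the boxes with index $n$,

$$\begin{aligned}F_\gamma(x)&:=S(x)+c_n+\big(\gamma(x)-\langle z_n,S(x)-S(x_n)\rangle\big)\ell\\&\phantom{:}=-u_n+\Pi_n^*\big(S(x)-S(x_n)\big)+\gamma(x)\ell .\end{aligned}\tag{3.6}$$

The sequence $(c_n)$ converges, and the coefficient of $\ell$ in the first line is bounded by (3.3). Hence $F_\gamma$ is a perturbation of $S$. It depends affinely on $\gamma$.

**LEMMA 3.3.** *Let $x$ lie in the closure of one of these boxes, with index $n$, and let $y\in(A+F_\gamma)(x)$. Then*

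$$\langle x-p_n-sz_n,y\rangle\ge\tfrac12\rho_n\|w_n(x)\|+\gamma(x)(\tau_n(x)-s)\qquad(0\le s\le h_n).\tag{3.7}$$

*If $w_n(x)\ne0$ or $|\gamma(x)|=1$, then $\|y\|\ge\min\{\rho_n/2,1/R\}$. In the uniform case this bound is independent of $n$.*

PROOF. Inequality (3.7) follows from (3.4), the second line of (3.6), and (3.3).

If $w_n(x)\ne0$, the choice $s=\tau_n(x)$ gives $\|y\|\ge\rho_n/2$. If $w_n(x)=0$, then (3.7) reads $(\tau_n(x)-s)(\langle z_n,y\rangle-\gamma(x))\ge0$. Taking $s=0$ and $s=h_n$, we obtain $\langle z_n,y\rangle=\gamma(x)$, and so $\|y\|\ge|\gamma(x)|/R$. $\square$

PROOF OF NECESSITY IN THEOREM 2.4. Suppose that $d$ is a degree for the pair of Lemma 3.2, or a uniform degree in the uniform case. Every nondegeneracy claim below comes from Lemma 3.3, and is therefore uniform in the uniform case. Put
$$\gamma_{n,k}(x):=\max\big\{-1,\min\{1,(\tau_n(x)-s_{n,k})/\omega_n\}\big\}.$$
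Let $U$ be the union of all cells, and let $F:=F_\gamma$ with $\gamma=\gamma_{n,k}$ on $\overline W_{n,k}$. Then $F$ is nondegenerate on $\partial_KU_K$, so the integer $\Delta:=d(F,U)$ is defined.

For $s=s_{n,k}$ the right-hand side of (3.7) is nonnegative on $\overline W_{n,k}$. Hence (D3), applied at the point $p_n+s_{n,k}z_n$, gives

$$d(F,W_{n,k})=1\qquad(n\ge0,\ 1\le k\le3^n).\tag{3.8}$$

Fix $m\ge1$. For $1\le j\le3^m$, let $U^j$ be the union of the cells $W_{n,k}$ with $n\ge m$ and $k\equiv j\pmod{3^m}$. Finitely many applications of (D2) give

$$\Delta=\sum_{n<m}3^n+\sum_{j=1}^{3^m}d(F,U^j).\tag{3.9}$$

We claim that $d(F,U^j)$ does not depend on $j$. Let $V$ be the union of the boxes
$$W_n[\,l3^m+1,(l+1)3^m\,]\qquad(n\ge m,\ 0\le l<3^{n-m}).$$
Define $\gamma^j$ on $\overline V$ to be $\gamma_{n,l3^m+j}$ on the closure of the displayed box.

At each point of $\overline V\setminus U^j$ we have $w_n\ne0$ or $|\gamma^j|=1$. Moreover, $F_{\gamma^j}=F$ on the closure of $U^j$. Thus $d(F,U^j)=d(F_{\gamma^j},V)$ by excision.

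At a boundary point of $V$, either $w_n\neq0$ or all the functions $\gamma^j$ take the same value $\pm1$. Hence the affine homotopy from $F_{\gamma^1}$ to $F_{\gamma^j}$ is nondegenerate on $\partial_KV_K$, and (D1) proves the claim.

Now (3.9) becomes $\Delta=(3^m-1)/2+3^md(F,U^1)$. So $3^m$ divides $2\Delta+1$ for every $m$, whence $\Delta=-1/2$. This is a contradiction. $\square$

**REMARK 3.4.** The proof used (D1) only for affine homotopies. In the uniform case it used only perturbations for which the range of $C$ lies in one fixed line.

PROOF OF PROPOSITION 2.9. Since (D3) implies (D3′) and the two agree for $T=0$, only the necessity of $(P_2)$ needs a new argument. Suppose that for every admissible pair there is an integer-valued $d$ with (D1), (D2) and (D3′). Then $(P_1)$ holds. If $(P_2)$ fails, take the pair $(T,X)$ of Lemma 3.2. It suffices to recover (3.8).

Let $p\in D(T)$ and $0<r<r'$, where $S$ has bounded range on $\overline B_{r'}(p)$. We claim that there are $\eta>0$ and a bounded linear map $M\colon X\to X^*$ of finite rank such that $G:=S+M(\cdot-p)$ satisfies

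$$\langle x-p,G(x)\rangle\ge\eta\quad\text{on the shell } r\le\|x-p\|\le r'.\tag{3.10}$$

Take a dense sequence $(g_j)$ in $X^*$, and try $\eta=1/k$ and $Mx=k\sum_{j\le k}\langle x,g_j\rangle g_j$. If (3.10) failed at a point $\xi_k$ for every $k$, then $\xi_k\rightharpoonup p$ and $\limsup\langle\xi_k-p,S(\xi_k)\rangle\le0$. Corollary 2.6 would give $\xi_k\to p$, which is impossible.

Call a perturbation $F$ *acute* on $B_r(p)$ if $\langle x-p,y\rangle>0$ whenever $\|x-p\|=r$ and $y\in(T+F)(x)$. The acute perturbations form a convex set, which contains $G-u$ for $u\in T(p)$ by monotonicity. By (D1) they have a common degree $\iota(p,r)$.

The map $T+G-u$ has no zero in the shell. If $(p',u')\in\operatorname{graph}T$ is close to $(p,u)$, then (3.10) and monotonicity show that $G-u$ is acute on every ball about $p'$ whose boundary lies in the shell. By excision, $\iota$ is therefore independent of the radius and locally constant on $\operatorname{graph}T$.

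This graph is connected: it is the image of $X$ under the continuous map formed by the resolvent and the Yosida approximation [11, Lemma 3.2 and Remark 3.4]. At $(p_0,0)$ we have $\iota=1$ by (3.10) and (D3′). Thus $\iota\equiv1$.

Finally, by (3.7) the point $p=p_n+s_{n,k}z_n$ is the only possible zero of $T+F$ in $\overline W_{n,k}$, and $F$ is acute on small balls about $p$. Excision gives (3.8). $\square$

## 4. Construction of the degree

As in [11], we renorm $X$ so that $X$ and $X^*$ are locally uniformly convex. The duality map $J$ is then continuous, bounded, monotone and of class $(S_+)$. For $x_0\in X$, write $J_0:=J(\cdot-x_0)$. By Lemma 2.5, every singular sequence has a subsequence for which

$$\inf_{n\ne m}\langle x_n-x_m,J_0(x_n)\rangle>0.\tag{4.1}$$

We use the following single-valued case of [11, Theorem 3.19]. Let $(T,K)$ be admissible and $V$ bounded and open. Let $F\colon\overline V_K\to X^*$ be continuous, of class $(S_+)$, with bounded range, and nondegenerate on $\partial_KV_K$. Then an integer $\deg_K(T,F,V)$ is defined, and it satisfies (D2). It is invariant under continuous homotopies $H$ with bounded range which are nondegenerate on $\partial_KV_K$ and of class $(S_+)$. The last condition means that $t_n\to t$, $x_n\rightharpoonup x$ and $\limsup\langle x_n-x,H(t_n,x_n)\rangle\le0$ imply $x_n\to x$.

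**REMARK 4.1.** Condition (1.2) consists of the first two alternatives of [11, (2.3)]; we do not use the third. Also, [11, Lemma 3.6] asserts norm convergence, which is more than its source [6] provides. This does no harm. In the proof of [11, Lemma 3.7], the result of [6] gives $u\in T(x)$ and $\langle x_n-x,u_n\rangle\to0$, and then $x_n\to x$ follows from $(S_+)$.

For small $\varepsilon>0$, the number $\deg_K(T,F,V)$ is by definition the degree from [2] of $Y_\varepsilon(T)+F$, where $Y_\varepsilon(T)$ is the Yosida approximation. The latter degree is $1$ if $\langle x-x_0,Y_\varepsilon(T)(x)+F(x)\rangle>0$ on $\partial_KV_K$ for some $x_0\in V_K$ [11, Proposition 3.14]. If $u^0\in T(x_0)$, then $\|Y_\varepsilon(T)(x_0)\|\le\|u^0\|$. Since $Y_\varepsilon(T)$ is monotone, it follows that

$$\deg_K(T,F+\lambda J_0,V)=1\quad\text{if }x_0\in V_K\cap D(T)\text{ and }\lambda\text{ is large}.\tag{4.2}$$

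For $x_0\in K$ and $u^0\in T(x_0)$, monotonicity of $A$ also gives

$$0\in(A+F+\lambda J_0)(x)\quad\Longrightarrow\quad\lambda\|x-x_0\|\le\|u^0\|+\|F(x)\|.\tag{4.3}$$

We now localize near the solution set. This device is standard; compare [8, Section 6] for equations. Call a continuous homotopy $H$ on $[0,1]\times\overline U_K$ *tame* if both of the following hold:

- the set $Z$ of all $x\in\overline U_K$ which solve (1.1) for some $H(t,\cdot)$ is a compact subset of $U$;
- there is an open $V$ with $Z\subseteq V\subseteq U$ such that $H$ has bounded range and is of class $(S_+)$ on $[0,1]\times\overline V_K$.

For a map $F$ which is tame as a constant homotopy, put $\operatorname{Deg}(F,U):=\deg_K(T,F,V)$. By excision this does not depend on $V$. It is additive, and it is constant along tame homotopies.

**LEMMA 4.2.** *Assume $(P_2)$, or assume $(P_1)$ and $T=0$.*

(a) *Let $H$ be a homotopy of perturbations, $x_0\in X$, and $\lambda\colon[0,1]\to[0,\infty)$ continuous. If $H+\lambda J_0$ is nondegenerate on $\partial_KU_K$, then it is tame.*

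(b) *Let $F$ be a perturbation and $x_0\in U_K\cap D(T)$. If $F+\lambda J_0$ is nondegenerate on $\partial_KU_K$ for every $\lambda\ge0$, then $\operatorname{Deg}(F,U)=1$.*

PROOF. We first show that no singular sequence $(x_n)_{n\geq1}$ satisfies

$$0\in A(x_n)+S(x_n)+c_n+\lambda_nJ_0(x_n)\tag{4.4}$$

with $\lambda_n\ge0$ and $(c_n)$ relatively compact. Otherwise we may assume that $(x_n)$ converges weakly, that $(c_n)$ converges in norm, and that (4.1) holds. Then $\langle x_n-x_m,c_n\rangle\to0$ as $n,m\to\infty$. Monotonicity of $A$ and (4.1) give
$$\beta_2(x_n,x_m)\le-\langle x_n-x_m,c_n-c_m\rangle,$$
so $b_2\le0$. If $T=0$, testing the inequality for $x_n$ with $\xi=x_m$ gives $\beta_1(x_n,x_m)\le-\langle x_n-x_m,c_n\rangle$, so $b_1\le0$. Either way the hypothesis is contradicted.

(a) By the above, $Z$ is relatively compact. It is closed because $A$ has a closed graph, and it lies in $U$ by nondegeneracy. By continuity, $S$ has bounded range on the closure of some open $V$ with $Z\subseteq V\subseteq U$. There $S$ is of class $(S_+)$ by Corollary 2.6. Adding a compact homotopy and the monotone term $\lambda J_0$ preserves this property.

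(b) Let $Z$ be the union over all $\lambda\ge0$ of the solution sets for $F+\lambda J_0$ in $\overline U_K$. No bound on $\lambda_n$ was needed in (4.4), so $Z$ is relatively compact. In particular, $F(Z)$ is bounded. By (4.3), solutions with $\lambda\to\infty$ converge to $x_0$. Hence $Z\cup\{x_0\}$ is a compact subset of $U$.

Choose an open neighbourhood $V\subseteq U$ of this set such that $S(\overline V)$ is bounded. Then $\operatorname{Deg}(F,U)=\deg_K(T,F+\lambda J_0,V)$ for all $\lambda\ge0$, and (4.2) applies. $\square$

PROOF OF SUFFICIENCY IN THEOREM 2.4. Under the assumptions of Lemma 4.2, put $d:=\operatorname{Deg}$. Part (a) of the lemma shows that $d$ is defined and satisfies (D1) and (D2). Under the hypothesis of (D3),

$$\langle x-x_0,y\rangle\ge\lambda\|x-x_0\|^2\quad\text{for }x\in\partial_KU_K,\ y\in(A+F+\lambda J_0)(x).\tag{4.5}$$

So part (b) gives (D3).

Now assume $(Q_2)$, or $(Q_1)$ and $T=0$. By (4.1), $S+\eta J$ satisfies the corresponding condition $(P_i)$ for every $\eta>0$. If $F$ is uniformly nondegenerate on $\partial_KU_K$, put
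$$d(F,U):=\operatorname{Deg}(F+\eta J,U)\quad\text{for small }\eta>0.$$
Lemma 4.2(a), applied to $S+\eta J$ with $x_0=0$, shows that this number is defined and does not depend on small $\eta$. Properties (D1) and (D2) carry over, because $J$ is bounded on $U$ and their hypotheses are now uniform.

For (D3), uniform nondegeneracy gives $\lambda_0>0$ such that $F+\eta J+\lambda J_0$ is nondegenerate on $\partial_KU_K$ for all $\eta,\lambda\in[0,\lambda_0]$. For sufficiently small $\eta$ the same holds for all $\lambda\ge\lambda_0$ by (4.5), since $\|x-x_0\|$ is bounded away from $0$ on $\partial_KU_K$. Lemma 4.2(b) gives $d(F,U)=1$. $\square$

PROOF OF PROPOSITION 2.8. Since $S(e_n)=-e_n$ for $n\geq1$, the map $S$ is not quasimonotone. Theorem 2.3 gives the first assertion.

For the second, fix an admissible pair and put $B_n:=B_{1/4}(e_n)$ for $n\ge1$. Choose a $\mathbb Q$-linear functional $L\colon\mathbb Q^{\mathbb N}\to\mathbb Q$ which extends the summation of finitely supported sequences.

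Let $G=H+\lambda J_0$ be a homotopy of the form considered in Lemma 4.2(a), nondegenerate on $\partial_KU_K$. Outside $\bigcup_nB_n$ the map $S$ is the identity, so the solutions lying there form a compact set. This set misses $\overline B_n$ for all $n>N$ if $N$ is large. Put
$$U^0:=U\setminus\bigcup_{n>N}\overline B_n,\qquad U^n:=U\cap B_n\quad(n>N).$$
The homotopy $G$ is nondegenerate on the relative boundary of each of these sets. On the closure of each of them, $S-\mathrm{id}$ has relatively compact range. Hence the integers $d_n:=\deg_K(T,G(t,\cdot),U^n)$, for $n=0$ and $n>N$, are defined and independent of $t$. Set
$$d(G(t,\cdot),U):=d_0+L(\underbrace{0,\dots,0}_{N},d_{N+1},d_{N+2},\dots).$$
By additivity of $\deg_K$ and the choice of $L$, this does not change when $N$ is increased. Properties (D1) and (D2) follow termwise.

For (D3), use (4.5) to deform $F$ into $F+\lambda J_0$. Fix a ball $V\subseteq U$ about $x_0$ of radius less than $1/4$. Since $F$ has bounded range, (4.3) shows that all solutions for $F+\lambda J_0$ lie in $V$ when $\lambda$ is large. For large $N$ we have $V\subseteq U^0$. Thus $d_n=0$ for $n>N$, and $d_0=1$ by excision and (4.2). $\square$

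## REFERENCES

[1] T.M. ASFAW AND A.G. KARTSATOS, *A Browder topological degree theory for multi-valued pseudomonotone perturbations of maximal monotone operators*, Adv. Math. Sci. Appl. **22** (2012), 91–148.

[2] I. BENEDETTI AND V.V. OBUKHOVSKIĬ, *On the index of solvability for variational inequalities in Banach spaces*, Set-Valued Anal. **16** (2008), 67–92.

[3] J. BERKOVITS, *On the degree theory for nonlinear mappings of monotone type*, Ann. Acad. Sci. Fenn. Ser. A I Math. Dissertationes **58** (1986).

[4] J. BERKOVITS AND M. MIETTUNEN, *On the uniqueness of the Browder degree*, Proc. Amer. Math. Soc. **136** (2008), 3467–3476.

[5] C. BESSAGA AND A. PEŁCZYŃSKI, *On bases and unconditional convergence of series in Banach spaces*, Studia Math. **17** (1958), 151–164.

[6] H. BRÉZIS, M.G. CRANDALL AND A. PAZY, *Perturbations of nonlinear maximal monotone sets in Banach space*, Comm. Pure Appl. Math. **23** (1970), 123–144.

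[7] F.E. BROWDER, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc. **9** (1983), 1–39.

[8] M. COLTURATO AND M. DEGIOVANNI, *A Fredholm alternative for quasilinear elliptic equations with right hand side measure*, arXiv:1510.04201.

[9] S. KAKUTANI, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo **19** (1943), 269–271.

[10] A.G. KARTSATOS AND I.V. SKRYPNIK, *A new topological degree theory for densely defined quasibounded $(\tilde S_+)$-perturbations of multivalued maximal monotone operators in reflexive Banach spaces*, Abstr. Appl. Anal. **2005** (2005), 121–158.

[11] I.-S. KIM AND M. VÄTH, *A degree theory for variational inequalities with sums of maximal monotone and $(S_+)$ operators*, Topol. Methods Nonlinear Anal. **47** (2016), 405–422.

[12] W. KRYSZEWSKI, B. PRZERADZKI AND S. WEREŃSKI, *Remarks on approximation methods in degree theory*, Trans. Amer. Math. Soc. **316** (1989), 97–114.

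[13] R.T. ROCKAFELLAR, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[14] I.V. SKRYPNIK, *Nonlinear Elliptic Boundary Value Problems*, Teubner, 1986.

[15] E. SPECKER, *Additive Gruppen von Folgen ganzer Zahlen*, Portugal. Math. **9** (1950), 131–140.
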